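# Loss of resynchronization under transient frequency safety control in densely meshed power grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the bilayered frequency safety controller of Zhang and Cortés preserves the ability of a lossless swing network to resynchronize from uniformly random angles. In dense networks it can almost entirely destroy that ability. Suppose every bus has a nonzero injection and enforces the same, sufficiently narrow, frequency band. Outside an event whose probability we bound explicitly, generators and loads then lock forever at opposite edges of the band, whatever the predictive layer does. On the uniform complete network with bounded inertia and damping, we prove that the uncontrolled system resynchronizes with probability arbitrarily close to one, at light loads that do not depend on the number $n$ of buses. At such loads the controller can make this probability exponentially small in $n$. On the same network, with injections $\pm\xi/\sqrt n$ and a common band of half-width at most $1/n$, the closed-loop probability tends to $e^{-2\xi^2}+\sqrt\pi\,\xi e^{-\xi^2}\operatorname{erf}\xi$.

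## I. Introduction

A frequency safety controller should keep bus frequencies in a prescribed band without harming stability. The bilayered controller of [1] appears well suited to this task. Its top layer acts only near the band edges and only opposes the frequency deviation. Its bottom layer filters a model predictive controller (MPC) so that the total energy cannot increase. These properties give convergence from an energy well around the operating point.

Outside the well, decreasing energy guarantees little, because a network that slips poles can lose energy indefinitely. Such states arise when sources are connected with unrelated phases, or after synchronism has been lost. We therefore ask how the controller changes the probability that a network pulls itself into step.

*Literature review:* The top layer of [1] comes from [2]. That work sets the goal that the controlled and uncontrolled systems converge to the same equilibrium from every admissible state, and proves it on an energy sublevel set. Later designs add learning [3], treat inverters in linearized networks [4], or certify detailed models by finite-horizon reachability [5]. Safety filters can create undesired equilibria and limit cycles [6], and their regions of attraction have been determined for planar linear plants [7]. We know of no result that quantifies the loss of a basin in a large nonlinear network.

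We measure basins by sampling initial angles, as in [8], [9]. For the uncontrolled complete network, the closest results we know are [10] and, with inertia, [11]. They require the spread of the injections, and in [11] also the inertia, to be small compared with the square of the initial order parameter. For random angles that square is of order $1/n$.

Several ideas used below are classical. The instability of incoherence in the continuum limit is analyzed in [12], and motions in which the phasors of neighboring oscillators cancel appear in [13]. Section V combines Chetaev's method [14], a velocity–force cross term [15], and a periodic correction of the potential in the spirit of the Bakaev–Guzh procedure [16].

*Statement of contribution:* All results concern lossless networks with balanced injections, started at rest from random angles.

1. On any graph, with nonzero injections and narrow bands at all buses, we bound the probability that the closed loop avoids an out-of-step motion (Theorem IV.3). With a common band this motion lasts forever.
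2. On the uniform complete network, we prove that the open loop resynchronizes with high probability (Theorem V.1). The admissible load and inertia are independent of $n$, in contrast with [10], [11]. Hence the controller can turn near-certain recovery into near-certain failure (Corollary V.2).
3. On that network, with injections of equal magnitude and a common band of half-width at most $1/n$, we show that the closed-loop transition occurs at load $n^{-1/2}$ and find its exact limit law (Theorem VI.1).

The closed-loop results hold for every output of the MPC component.

## II. Preliminaries

*Notation:* Let $\iota=\sqrt{-1}$ and $x_+=\max\{x,0\}$, and let $\operatorname{sat}(x;a)$ be the projection of $x$ onto $[-a,a]$. For $x\in\mathbb C^n$, set $\langle x\rangle=\frac1n\sum_i x_i$ and $\|x\|^2=\langle|x|^2\rangle$. Products and functions of vectors are taken entrywise. We use Barbalat's lemma in the form that a square-integrable Lipschitz function on $[0,\infty)$ tends to zero.

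*Random phasors:* Let $\theta_1,\dots,\theta_k$ be independent and uniform on the circle, and let $b_1,\dots,b_k$ be real. Hoeffding's inequality [17], applied to real and imaginary parts, gives
$$\Pr\Big(\Big|\sum_j b_je^{\iota\theta_j}\Big|\ge x\Big)\le4\exp\Big(-\frac{x^2}{4\sum_jb_j^2}\Big).\tag{1}$$
As $k\to\infty$, the sum $k^{-1/2}\sum_je^{\iota\theta_j}$ converges in law to a circular Gaussian $Z$ with $\Pr(|Z|>x)=e^{-x^2}$.

The *discrepancy* of a set of angles is the supremum, over arcs, of the absolute difference between the fraction of angles in the arc and its normalized length. For random angles it tends to zero in probability.

## III. Problem statement

Consider a connected network with $n$ buses and susceptances $b_{ij}=b_{ji}\ge0$, where $b_{ii}=0$. The dynamics are
$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=F_i-E_i\omega_i+\beta_i+\alpha_{TL,i},\qquad F_i=p_i-\sum_jb_{ij}\sin(\theta_i-\theta_j),\tag{2}$$
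with $M_i\ge0$, $E_i>0$ and $\sum_ip_i=0$. A bus is *protected* if it runs the controller of [1]. At other buses $\beta_i=\alpha_{TL,i}=0$. In the *open loop* no bus is protected.

At a protected bus, the bottom-layer signal obeys
$$\dot\beta_i=-\beta_i/\tau_i-\omega_i+\operatorname{sat}(u_i(t);\epsilon_i|\beta_i|),\qquad\epsilon_i\tau_i<1.\tag{3}$$
The MPC output $u_i$ is an arbitrary measurable signal. Set $\kappa_i=\tau_i/(1-\epsilon_i\tau_i)$ and $K_i=E_i+\kappa_i$. The bottom layer may also be absent, in which case $\beta_i=\kappa_i=0$.

The top layer has band $[-\delta_i,\delta_i]$, threshold $\omega_i^{\rm thr}\in(0,\delta_i)$ and gain $\gamma_i>0$. With $q_i=F_i-E_i\omega_i+\beta_i$, it turns (2) into
$$M_i\dot\omega_i=\begin{cases}\min\Big\{q_i,\ \gamma_i\dfrac{\delta_i-\omega_i}{\omega_i-\omega_i^{\rm thr}}\Big\}&\omega_i>\omega_i^{\rm thr},\\[2mm] q_i&|\omega_i|\le\omega_i^{\rm thr},\\[1mm] \max\Big\{q_i,\ \gamma_i\dfrac{\delta_i+\omega_i}{\omega_i+\omega_i^{\rm thr}}\Big\}&\omega_i<-\omega_i^{\rm thr}.\end{cases}\tag{4}$$
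The right-hand side is locally Lipschitz [2, Proposition 5.1]. If $M_i=0$, then (4) is equivalent to $\omega_i=\operatorname{sat}((F_i+\beta_i)/E_i;\delta_i)$.

All trajectories start at rest: $\beta(0)=0$, and $\omega_i(0)=0$ whenever $M_i>0$. In a *random start*, the angles $\theta_i(0)$ are independent and uniform.

By (3) and (4), a protected bus satisfies $|\omega_i|\le\delta_i$ and $|\beta_i|\le\kappa_i\delta_i$ at all times. Since $\omega_i\alpha_{TL,i}\le0$ and $\beta_i\dot\beta_i\le-\beta_i\omega_i$, every bus is dissipative:
$$D_i:=F_i\omega_i-\frac{d}{dt}\,\frac{M_i\omega_i^2+\beta_i^2}{2}\ \ge\ E_i\omega_i^2.\tag{5}$$

We say that a trajectory *resynchronizes* if all differences $\theta_i-\theta_j$ stay bounded in $\mathbb R$. The next result justifies the term.

**Lemma III.1** *(Bounded angles imply convergence).* If a trajectory resynchronizes, then $\omega$, $F$, $\beta$ and $\alpha_{TL}$ tend to zero.

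*Proof.* Since $p$ is balanced, $\sum_iF_i\omega_i$ is the time derivative of a continuous function of the angle differences. By (5), $\omega$ is square integrable. It is also Lipschitz. Indeed, $F$, $\omega$ and $\beta$ are bounded, $|M_i\dot\omega_i|\le|q_i|$, and $\omega_i$ is a Lipschitz function of $F_i+\beta_i$ when $M_i=0$.

Hence $\omega\to0$. It follows that $\beta\to0$ and that the top layer is eventually off. Integrating (2) gives $\int_t^{t+h}F\to0$ for every $h>0$. As $F$ is Lipschitz, $F\to0$. ∎

Our goal is to compare the open-loop and closed-loop probabilities of resynchronization from a random start.

## IV. Locking in general networks

Here we show that a protected bus with a persistent power mismatch almost stops responding to its neighbors. We then show that many buses can hold one another in that condition.

### A. Response of a protected bus

For $\mu>0$, define
$$\ell_i(\mu)=M_i\delta_i^2\Big(\frac2\mu+\frac1{2\gamma_i}\Big).$$

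**Lemma IV.1** *(Bounded lag behind the band edge).* Let bus $i$ be protected and let $\sigma\in\{\pm1\}$. If $\sigma F_i\ge K_i\delta_i+\mu$ on $[t_1,t_2]$, then
$$0\le\int_{t_1}^{t_2}(\delta_i-\sigma\omega_i)\,dt\le\ell_i(\mu).$$

*Proof.* By symmetry take $\sigma=1$, and drop the index. On the interval, $q\ge\mu$. If $M=0$, then (4) forces $\omega=\delta$.

If $M>0$, then at each time either $M\dot\omega\ge\mu$, or $\omega>\omega^{\rm thr}$ and $M\dot\omega=\gamma(\delta-\omega)/(\omega-\omega^{\rm thr})$. In both cases $\dot\omega\ge0$ and
$$\delta-\omega\le M\dot\omega\Big(\frac{\delta-\omega}{\mu}+\frac{\omega_+}{\gamma}\Big).$$
Integrate, using that $\omega$ is nondecreasing with values in $[-\delta,\delta]$. ∎

### B. Locked motion

When $p_i\ne0$, write $\sigma_i$ for its sign.

**Lemma IV.2** *(Locking criterion).* Let $S$ be a set of protected buses with nonzero injections, and define
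$$h_i(t)=\sum_{j\in S}b_{ij}e^{\iota(\theta_j(0)+\sigma_j\delta_jt)}.$$
Suppose there are $\mu_i>0$ such that, for all $i\in S$ and $t\in[0,T]$,
$$|h_i(t)|+\sum_{j\notin S}b_{ij}+\sum_{j\in S}b_{ij}\ell_j(\mu_j)+K_i\delta_i+\mu_i<|p_i|.\tag{6}$$
Then, for every MPC output,
$$|\theta_i(t)-\theta_i(0)-\sigma_i\delta_it|\le\ell_i(\mu_i),\qquad i\in S,\ t\in[0,T].\tag{7}$$

*Proof.* We have
$$\sigma_iF_i\ge|p_i|-\Big|\sum_{j\in S}b_{ij}e^{\iota\theta_j}\Big|-\sum_{j\notin S}b_{ij}.$$
At any time at which (7) holds, (6) therefore gives $\sigma_iF_i>K_i\delta_i+\mu_i$ for all $i\in S$. In particular these inequalities hold at $t=0$. If one of them first failed at $t^*\le T$, Lemma IV.1 on $[0,t^*]$ would give (7) at $t^*$, a contradiction. So they hold on $[0,T]$, and Lemma IV.1 gives (7). ∎

**Theorem IV.3** *(Locking from a random start).* Suppose every bus is protected, every $p_i$ is nonzero, and the bands are narrow enough that
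$$K_i\delta_i+\sum_jb_{ij}\,\ell_j(|p_j|/4)<|p_i|/4\qquad\text{for all }i.\tag{8}$$
Let
$$\pi_i=\exp\Big(-\frac{p_i^2}{64\sum_jb_{ij}^2}\Big),\qquad B_i=\sum_jb_{ij},\qquad\bar\delta=\max_i\delta_i.$$
Call the network *locked up to* $T$ if (7) holds at all buses, with $\mu_i=|p_i|/4$, for every MPC output. From a random start:

1. if all bands are equal, then with probability at least $1-8\sum_i\pi_i$ the network is locked for all time and does not resynchronize;
2. for arbitrary bands, it is locked up to $T$ with probability at least $1-4\sum_i(1+4B_i\bar\delta T/|p_i|)\pi_i$.

*Proof.* By (8) and Lemma IV.2, it suffices that $|h_i(t)|\le|p_i|/2$ for all $i$.

With equal bands, $h_i(t)=h_i^+e^{\iota\delta t}+h_i^-e^{-\iota\delta t}$, where $h_i^\pm$ collects the neighbors with $\sigma_j=\pm1$. By (1), each $|h_i^\pm|$ exceeds $|p_i|/4$ with probability at most $4\pi_i$. A union bound gives the first estimate. Both signs occur among the $\sigma_i$, so (7) makes some angle difference unbounded.

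For arbitrary bands, $|\dot h_i|\le B_i\bar\delta$. It is thus enough that $|h_i|\le|p_i|/4$ at the multiples of $|p_i|/(4B_i\bar\delta)$ in $[0,T]$. Apply (1) at each of them. ∎

**Remark IV.4** *(Relation to the local guarantee).* A locked trajectory is frequency safe and satisfies (5). It lies outside the energy well considered in [1], so it does not contradict the stability theorem there. The stability filter that keeps the MPC from causing harm also keeps it from releasing the lock, because it confines $|\beta_i|$ to $\kappa_i\delta_i$. •

## V. Open-loop resynchronization

To attribute locking to the controller, we must show that the same network recovers without it. We do this for the *uniform complete network*, in which $b_{ij}=1/n$ for $i\ne j$. This is the Kron reduction of $n$ devices joined to a common bus by unit reactances.

Define
$$z=Re^{\iota\psi}=\langle e^{\iota\theta}\rangle,\qquad f_i=\operatorname{Im}(ze^{-\iota\theta_i})=R\sin(\psi-\theta_i),$$
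with $\psi$ chosen continuously while $R>0$. Then
$$F=p+f,\qquad\tfrac{d}{dt}\tfrac12R^2=\langle f\omega\rangle,\qquad|\dot f_i|\le|\dot z|+R|\omega_i|,\qquad R|\dot\psi|\le|\dot z|\le\|\omega\|.\tag{9}$$
Fix a smooth $2\pi$-periodic function $\chi$ with $\chi'(x)=1$ whenever $|\sin x|\le1/2$. We choose the unit of time so that all $E_i\ge1$.

**Theorem V.1** *(Resynchronization at a size-independent load).* For every $\bar M\ge0$, $\bar E\ge1$ and $\rho>0$, there are $c_0>0$ and $n_0$ with the following property. Consider the uniform complete network with $n\ge n_0$ and
$$M_i\le\bar M,\qquad1\le E_i\le\bar E,\qquad|p_i|\le c_0.$$
From a random start, the open loop resynchronizes with probability at least $1-\rho$.

*Proof.* Write $c=c_0\le1$, to be taken small. The constants $C$, $a$ and $r$ below depend only on $\bar M$ and $\bar E$. Let $\eta=1/(\bar E^2+4\bar M)$. Note that $|\omega_i|\le2$ at all times.

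*Step 1: a function that grows exponentially.* Let $\phi$ be the uncoupled motion, which solves $M\ddot\phi+E\dot\phi=p$ from the same initial state. Then $\dot\phi$ is deterministic and $|\dot\phi_i|\le c$. Put $y=\theta-\phi$ and $v=\dot y$, so that $M\dot v+Ev=f$. Define
$$W=\tfrac12R^2-\tfrac12\langle Mv^2\rangle+\eta\langle Mvf\rangle.$$
We have $W(0)=R(0)^2/2$, and completing the square gives $W\le R^2$. By (9),
$$\dot W=\langle Ev^2\rangle+\langle f\dot\phi\rangle+\eta\big(\|f\|^2-\langle Evf\rangle+\langle Mv\dot f\rangle\big).$$

Let $w=\langle\dot\phi e^{\iota\theta}\rangle$. Then $|\langle f\dot\phi\rangle|\le R|w|$ and $|\dot z|\le\|v\|+|w|$, so $\|\dot f\|\le2\|v\|+|w|+cR$. Using $|\langle Evf\rangle|\le\frac12\|f\|^2+\frac12\bar E^2\|v\|^2$ and the value of $\eta$, we obtain
$$\dot W\ge\tfrac12\|v\|^2+\tfrac\eta2\|f\|^2-R|w|-\tfrac14\|v\|(|w|+cR).\tag{10}$$

Let $t^*$ be the first time at which $|\langle e^{2\iota\theta}\rangle|\ge1/2$. For $t<t^*$ we have $\|f\|^2\ge R^2/4$. For small $c$, Young's inequality then turns (10) into
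$$\dot W\ge a(\|v\|^2+R^2)-C|w|^2,\qquad a=\eta/16.$$
Moreover $|w|\le|w_0|+c\|y\|$, where $w_0=\langle\dot\phi e^{\iota\phi}\rangle$. Set $\Psi=W-\frac{a^2}2\|y\|^2$. Since $W\le R^2$, for $t<t^*$ and small $c$,
$$\dot\Psi-a\Psi\ \ge\ a\|v\|^2-a^2\|y\|\|v\|+\big(\tfrac{a^3}2-Cc^2\big)\|y\|^2-C|w_0|^2\ \ge\ -C|w_0|^2.\tag{11}$$

*Step 2: escape from incoherence.* We use three events, each of probability at least $1-\rho/3$.

- By the central limit theorem, there is $x\in(0,1)$ such that $nR(0)^2\ge4x$ with this probability for all large $n$.
- Independence gives $\mathbb E|w_0(t)|^2\le c^2/n$. By Markov's inequality, $C\int_0^\infty e^{-at}|w_0|^2dt\le x/n$ with this probability once $c$ is small.
- Let $T=a^{-1}\log(2n/x)$. For large $n$, $|\langle e^{2\iota\phi}\rangle|\le1/4$ on $[0,T]$ with this probability. Indeed, this function is 2-Lipschitz, so it suffices to apply (1) at $O(\log n)$ times.

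On their intersection, (11) gives $\Psi(t)\ge(x/n)e^{at}$ for $t\le t^*$. Since $\Psi\le1$, we get $t^*<T$. At time $t^*$,
$$\tfrac14\le|\langle e^{2\iota\theta}-e^{2\iota\phi}\rangle|\le2\|y\|.$$
As $\Psi(t^*)>0$, it follows that $W(t^*)\ge a^2/128=:4r^2$.

*Step 3: coherence persists.* While $R>0$, define
$$\Phi=\tfrac12R^2-\tfrac12\langle M\omega^2\rangle+\eta\langle M\omega F\rangle+\langle p\,\chi(\theta-\psi)\rangle.$$
Then $|\Phi-W|\le Cc$. Using $\langle p\rangle=0$ and $\|\dot F\|\le2\|\omega\|$, the computation leading to (10) gives
$$\dot\Phi\ge\tfrac12\|\omega\|^2+\tfrac\eta2\|F\|^2+\big\langle p\,(\chi'(\theta-\psi)-1)(\omega-\dot\psi)\big\rangle.$$

Suppose $R\ge r$ and $c\le r/4$. A bus contributes to the last term only if $|\sin(\theta_i-\psi)|>1/2$, and then $|F_i|\ge r/4$. By (9), that term is therefore at most $Cc\,r^{-2}\|F\|\|\omega\|$ in absolute value. For small $c$ we conclude that $\dot\Phi\ge\frac\eta4\|F\|^2$.

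Starting at $t^*$, and for as long as $R\ge r$, we thus have $R^2\ge W\ge4r^2-2Cc>2r^2$. Hence $R\ge r$ forever. Since $\Phi$ is bounded and $F$ is Lipschitz, $F\to0$. Eventually $|\sin(\theta_i-\psi)|\le1/2$ for all $i$, so every $\theta_i-\psi$ is bounded. ∎

From now on, $n$ is even, half of the buses inject $c$, and the other half inject $-c$. In the closed loop every bus is protected, with a common half-width $\delta$. We assume bounds independent of $n$:
$$M_i\le\bar M,\qquad1\le E_i\le\bar E,\qquad\kappa_i\le\bar\kappa,\qquad\gamma_i\ge\underline\gamma>0.\tag{12}$$
For $c<1/2$ the network satisfies the synchronization condition of [1]. It has an equilibrium in which the two groups differ by the angle $\arcsin2c$.

**Corollary V.2** *(Loss of the basin).* Assume (12). For every $\rho>0$ there are a load $c\in(0,1/2)$ and a number $\delta_0>0$, both independent of $n$, such that for all $\delta\le\delta_0$ and all large even $n$:

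1. the open loop resynchronizes with probability at least $1-\rho$;
2. outside an event of probability at most $8ne^{-c^2n/64}$, the closed loop fails to resynchronize for every MPC output.

*Proof.* Take $c=\min\{c_0,1/4\}$ and apply Theorem V.1. Since $\sum_jb_{ij}\le1$, condition (8) holds for small $\delta$, uniformly in $n$. Apply Theorem IV.3 with $\sum_jb_{ij}^2\le1/n$. ∎

**Remark V.3** *(Safety is compatible with recovery).* Replace both layers by the linear droop $-k\omega_i$ with $k\ge2/\delta$. Since $|F_i|\le2$, this also keeps $|\omega_i|\le\delta$. Rescaling time by $1+k$ gives damping in $[1,\bar E]$ and inertia at most $\bar M$. Theorem V.1 then applies with the same $c_0$, for every $\delta$.

The failure in Corollary V.2 thus comes from the way the band is enforced. While active, the top layer cancels the variations of $F_i$ that would bring the angles together. Linear droop keeps them, at the price of acting strongly at every frequency. •

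## VI. Critical load of the closed loop

Here we determine how light the load must be for the controlled complete network to recover. Define
$$G(\xi)=e^{-2\xi^2}+\sqrt\pi\,\xi\,e^{-\xi^2}\operatorname{erf}\xi.$$

**Theorem VI.1** *(Limit law).* Assume (12). Let $c=\xi/\sqrt n$ with $\xi>0$ fixed, and let $0<\delta\le1/n$. For a random start there are two events, with probabilities tending to $G(\xi)$ and $1-G(\xi)$ as $n\to\infty$. On the first, the closed loop resynchronizes for every MPC output. On the second, it resynchronizes for none.

By Theorem V.1, the open-loop probability tends to one for every $\xi$.

*Proof.* Use the time $s=\delta t$, and denote its derivative by a prime. Then $|\theta_i'|\le1$, $|z'|\le1$ and $|F_i'|\le2$. Let
$$z_\pm=\frac1n\sum_{\sigma_j=\pm1}e^{\iota\theta_j},\qquad z_\pm^0(s)=z_\pm(0)e^{\pm\iota s},\qquad z^0=z_+^0+z_-^0.$$

Consider any deterministic sequence of initial angles such that $\sqrt n\,z_\pm(0)\to Z_\pm$ and the discrepancy of each group tends to zero. We claim that, for large $n$ and every MPC output:

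- **(a)** if $|Z_+|+|Z_-|<\xi$, the network does not resynchronize;
- **(b)** if $|Z_+|+|Z_-|>\xi$ and $|Z_++Z_-|\ne\xi$, it does.

Constants below may depend on $Z_\pm$, $\xi$ and the bounds in (12), but not on $n$.

Set $\mu=n^{-2/3}$. Then $\mu=o(c)$, $K_i\delta\le\mu$ for large $n$, and $\ell_i(\mu)=O(n^{-4/3})$. Claim (a) follows from Lemma IV.2, because $|h_i|\le|z^0|+1/n$. Steps 1–4 prove (b).

*Step 1: lag estimates.* Let $d_i=|\operatorname{sgn}F_i-\theta_i'|$ when $|F_i|\ge3\mu$, and $d_i=0$ otherwise. Divide $[0,5]$ into $O(1/\mu)$ intervals of length at most $\mu/2$. If $|F_i|\ge3\mu$ somewhere in one of them, then $|F_i|\ge2\mu$ throughout it. Lemma IV.1 gives
$$\int_0^5\langle d\rangle\,ds=O(n^{-2/3})=o(c).\tag{13}$$

Put $y_i=\theta_i-\theta_i(0)-\sigma_is$ and $m=\langle|y|\rangle$. Since $y_i'=-\sigma_i|y_i'|$, we have $m'=\langle|y'|\rangle\in[0,2]$. Also $|z_+-z_+^0|+|z_--z_-^0|\le m$. By (9),
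$$\tfrac12(R^2)'=g+\big\langle|y'|(-\sigma f)\big\rangle,\qquad g=\langle\sigma f\rangle=2\operatorname{Im}(z_-\bar z_+).\tag{14}$$

Now $-\sigma_if_i=c-\sigma_iF_i$. If $\sigma_iF_i<3\mu$, this is at least $c/2$. Otherwise $|y_i'|=d_i$, and $-\sigma_if_i\ge-R$. Therefore
$$\tfrac12(R^2)'\ge g+\tfrac c2m'-(R+c)\langle d\rangle.\tag{15}$$

*Step 2: the order parameter exceeds the load.* We find a constant $\zeta\in(0,1]$ and a time $s_*\le4$ such that
$$R(s_*)\ge(1+\zeta)c,\qquad m(s_*)\le c.\tag{16}$$
If $|Z_++Z_-|>\xi$, take $s_*=0$.

Otherwise let $Z(s)=Z_+e^{\iota s}+Z_-e^{-\iota s}$, the uniform limit of $\sqrt n\,z^0$. The function $|Z|^2$ is a constant plus a sinusoid of period $\pi$. It starts below $\xi^2$ and has its maximum above $\xi^2$. So it first reaches $\xi^2$ at some $s_1<\pi$, with positive slope.

Let $g^0=2\operatorname{Im}(z_-^0\bar z_+^0)=\frac12(|z^0|^2)'$. While $m\le c$, we have $R=O(c)$ and $|g-g^0|\le C_1cm$ for a constant $C_1$. Choose $0<s_0<s_1<s_2\le4$ with
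$$s_2-s_0\le\frac1{4C_1},\qquad|Z(s_2)|>\xi,\qquad|Z|^2\ge\tfrac34\xi^2\ \text{ on }[s_0,s_2].$$

Lemma IV.2 applies on $[0,s_0]$ and gives $m(s_0)=o(c)$. Let $s_*$ be the first time in $[s_0,s_2]$ with $m=c$, or $s_2$ if there is none. Subtract $g^0$ from (15) and integrate over $[s_0,s_*]$. By (13) and the monotonicity of $m$,
$$R(s_*)^2\ge|z^0(s_*)|^2+\tfrac c2m(s_*)-o(c^2).$$
If $m(s_*)=c$, the right-hand side is at least $(\frac54-o(1))c^2$. Otherwise it is at least $(|Z(s_2)|^2/\xi^2-o(1))c^2$. This proves (16).

*Step 3: growth to a constant.* Let $A(s)$ be the set of buses with
$$\sigma_i\sin(\theta_i-\psi)\ge(1+\zeta/4)^{-1}.$$
For each group this condition describes an arc of fixed length, say $4\vartheta$. A bus belongs to $A$ if $\theta_i(0)+\sigma_is$ lies in the middle half of its arc and $|y_i|\le\vartheta$. The discrepancy assumption and Markov's inequality give, uniformly in $s$ and $\psi$,
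$$|A|/n\ge\vartheta/\pi-m/\vartheta-o(1).$$
So there are constants $a\in(0,1)$ and $m_0\in(0,a/2]$ such that $|A|\ge an$ whenever $m\le m_0$.

Suppose $m\le m_0$ and $R\ge(1+\zeta/2)c$. Dividing (14) by $R$ gives
$$R'=g/R+\big\langle|y'|\,\sigma\sin(\theta-\psi)\big\rangle.$$
A bus in $A$ has $\sigma_iF_i\le-3\mu$, so $|y_i'|=2-d_i$. A bus with $\sigma_i\sin(\theta_i-\psi)<0$ has $\sigma_iF_i\ge c$, so $|y_i'|=d_i$. The remaining buses contribute nonnegative terms. Finally, $|g|/R\le|z_+|+|z_-|\le m+O(c)$. Hence
$$R'\ge\tfrac85a-m_0-O(c)-\langle d\rangle\ge a-\langle d\rangle.$$

Since $m'\le2$, the bound $m\le m_0$ holds on $[s_*,s_*+m_0/4]$. By (13) and (16), $R$ cannot fall to $(1+\zeta/2)c$ on this interval. At its end, $R\ge2r$ with $r=am_0/10$.

*Step 4: slipping stops.* Define
$$\Phi=\tfrac12R^2-\tfrac12\langle M\omega^2+\beta^2\rangle+\langle p\,\chi(\theta-\psi)\rangle.$$
Then $\Phi=\frac12R^2+o(1)$, uniformly in time. By (5) and (9),
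$$\dot\Phi=\langle D\rangle+\big\langle p\,(\chi'(\theta-\psi)-1)(\omega-\dot\psi)\big\rangle.\tag{17}$$

Divide the remaining $s$-axis into windows of length $\Delta=r/24$. Consider a window that starts with $R\ge3r/2$, so that $R\ge r$ throughout it. Call a bus *exposed* if $|\sin(\theta_i-\psi)|>1/2$ at some time in the window.

A bus that is not exposed contributes only $D_i/n\ge0$ to (17). An exposed bus has $|F_i|\ge r/3$ at one time, and hence $|F_i|\ge r/4$ throughout the window. Lemma IV.1 with $\mu=r/8$, together with the definition of $D_i$, gives
$$\int D_i\,dt\ge r\Delta/4-O(\delta^2).$$
Its entry in the second average of (17) integrates to $O(c)$, because $|\theta_i'-\psi'|\le2/r$. For large $n$, $\Phi$ therefore gains at least $r\Delta/(8n)$ for each exposed bus in the window.

The first window starts with $\Phi\ge2r^2-o(1)$. By induction so does every window, and each therefore starts with $R\ge3r/2$. Since $\Phi$ is bounded, only finitely many windows contain an exposed bus. After them, every $\theta_i-\psi$ is confined to an interval of length $\pi/3$. This proves (b).

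*Step 5: probabilities.* By passing to convergent subsequences, (a) and (b) hold uniformly when $\sqrt n(z_+(0),z_-(0))$ ranges over a compact subset of the corresponding open set, provided $n$ is large and the discrepancies are small.

For a random start, the discrepancies tend to zero in probability. The scaled sums converge in law to independent circular Gaussians with $\Pr(|Z_\pm|>x)=e^{-2x^2}$. The cases covered by neither (a) nor (b) have probability zero under this law. Finally,
$$\Pr(|Z_+|+|Z_-|>\xi)=e^{-2\xi^2}+\int_0^\xi4xe^{-2x^2-2(\xi-x)^2}dx=G(\xi).\qquad∎$$

## VII. Examples

We illustrate Section IV on two other families. We make no claim about their open-loop basins.

*Regular bipartite networks.* Take a connected $d$-regular bipartite graph with unit susceptances. Let the two sides inject $cd$ and $-cd$ per bus, where $0<c<1$. There is an equilibrium in which every line carries the fraction $c$ of its capacity.

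With a common band satisfying (8), the closed loop resynchronizes with probability at most $8ne^{-c^2d/64}$. For any fixed $c$, this tends to zero when $d/\log n\to\infty$. Unequal bands do not give a quick recovery either. In the same regime, with probability tending to one, the network stays locked up to time $e^{c^2d/128}/\bar\delta$.

*Sparse networks with partial protection.* Suppose the network contains an induced four-cycle with susceptances $b$ and alternating injections $\pm q$, where $0<q<2b$. Let the other lines at each of its buses have total susceptance at most $q/2$. Protect these four buses with a sufficiently narrow common band.

If $j$ and $k$ are the neighbors of $i$ on the cycle, then at all times
$$|h_i|=2b\,\Big|\cos\frac{\theta_j(0)-\theta_k(0)}2\Big|.$$
All four of these values are at most $q/4$ with probability at least $(q/(4\pi b))^2$. In that case Lemma IV.2 locks the cycle forever, whatever the rest of the network does. With $N$ disjoint cycles of this kind, the probability of resynchronization is at most $\big(1-(q/(4\pi b))^2\big)^N$.

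## VIII. Conclusions

A controller that is frequency safe, dissipative at every bus and locally stabilizing can remove almost all of a network's basin of resynchronization. We proved this for the bilayered controller on the uniform complete network, and found the exact limit law at the critical load $n^{-1/2}$. The locking estimate holds on any graph, but it needs narrow bands and injections that dominate the random sum of the neighboring phasors.

Two questions remain open. One is whether the open-loop comparison extends to sparse graphs. The other is whether a local safety controller can stay inactive near the nominal frequency and still preserve recovery from random angles.

## References

[1] Y. Zhang and J. Cortés, "Distributed bilayered control for transient frequency safety and system stability in power grids," arXiv:1906.02861, 2019.

[2] Y. Zhang and J. Cortés, "Distributed transient frequency control for power networks with stability and performance guarantees," *Automatica*, vol. 105, pp. 274–285, 2019.

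[3] Z. Yuan, C. Zhao, and J. Cortés, "Reinforcement learning for distributed transient frequency control with stability and safety guarantees," *Systems & Control Letters*, 2024.

[4] D. Ajeyemi and E. Dall'Anese, "Decentralized control barrier function filters for frequency containment with inverters," arXiv:2611.34558, 2026.

[5] A. A. B. Albustami, A. F. Taha, and T. T. Johnson, "Power system CBFs," arXiv:2606.02949, 2026.

[6] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289, 2025.

[7] A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, and A. D. Ames, "Regions of attraction of CBF-based safety filters for stable planar linear systems," arXiv:2610.21221, 2026.

[8] D. A. Wiley, S. H. Strogatz, and M. Girvan, "The size of the sync basin," *Chaos*, vol. 16, 2006.

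[9] P. J. Menck, J. Heitzig, N. Marwan, and J. Kurths, "How basin stability complements the linear-stability paradigm," *Nature Physics*, vol. 9, 2013.

[10] S.-Y. Ha and S.-Y. Ryoo, "Asymptotic phase-locking dynamics and critical coupling strength for the Kuramoto model," *Communications in Mathematical Physics*, vol. 377, 2020.

[11] H. Cho, J.-G. Dong, S.-Y. Ha, and S.-Y. Ryoo, "Quantitative relaxation dynamics from generic initial configurations in the inertial Kuramoto model," preprint, 2025.

[12] S. H. Strogatz and R. E. Mirollo, "Stability of incoherence in a population of coupled oscillators," *Journal of Statistical Physics*, vol. 63, 1991.

[13] P. Ashwin and J. W. Swift, "The dynamics of n weakly coupled identical oscillators," *Journal of Nonlinear Science*, vol. 2, 1992.

[14] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[15] A. Haraux and M. A. Jendoubi, "Convergence of solutions of second-order gradient-like systems with analytic nonlinearities," *Journal of Differential Equations*, vol. 144, 1998.

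[16] G. A. Leonov, D. V. Ponomarenko, and V. B. Smirnova, *Frequency-Domain Methods for Nonlinear Analysis*. World Scientific, 1996.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.
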